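\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sp}{\operatorname{Sp}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Planarity on the Fuzzy Sphere and the\\ Eigenvalue Distribution of the Free Field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study centered, rotation invariant Gaussian fields on the fuzzy sphere with an arbitrary, possibly $N$-dependent, propagator. When the correlation coefficient of the field and its Laplacian converges, we prove that they follow the correlated Wigner distribution of Nair, Polychronakos and Tekel if and only if the spins $l=O(\sqrt N)$ and $l=N-O(1)$ carry a vanishing share of both variances. The free field with the standard kinetic term and a fixed mass violates this condition. Its eigenvalue density is an explicit Askey--Wimp--Kerov density with unbounded support, and its largest eigenvalue is asymptotic to $\sqrt{2/N}\,\ln N$. We also find the limit for masses $N^\nu$, $0\le\nu\le 1/2$, and the averaged ordered correlators for all power law propagators.
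\end{abstract}

\section{Introduction}

The semicircle law \cite{wigner} expresses the dominance of planar diagrams in a large random matrix. The same mechanism makes independent matrices free in the sense of Voiculescu \cite{free}. For unitarily invariant Gaussian ensembles planarity is a matter of counting index loops. For ensembles with less symmetry it may or may not hold.

Field theory on the fuzzy sphere \cite{madore} supplies a basic family of such ensembles. A real field is a hermitian $N\times N$ matrix $M$, and the kinetic term reduces the symmetry from $U(N)$ to $SU(2)$. A free theory is specified by a propagator $G(l)$ for each spin $l=0,\dots,N-1$. The standard choice is $G(l)=[\mu^2+l(l+1)]^{-1}$.

Steinacker \cite{stein} argued that free noncommutative fields have semicircular spectra. In two dimensions he kept the mass comparable to the noncommutativity scale, which on the sphere means $\mu^2\sim N$. Nair, Polychronakos and Tekel \cite{npt} considered general propagators. Taking nonplanar diagrams to be subleading, they summed the planar ones and obtained a correlated Wigner distribution for $M$ and its Laplacian. The one exception they noted comes from the trace mode at very small mass. Tekel \cite{tekel} extended the calculation to longer words and to $\mu\sim N$, and Polychronakos \cite{poly} used it to construct an effective action for the eigenvalues.

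The closest rigorous result is due to Bandeira, Boedihardjo and van Handel \cite{bbvh}, who built on an idea of Tropp \cite{tropp}. In the present setting their Theorem 1.3 gives the semicircle when $\max_l G(l)$ is small compared with the mean square eigenvalue. This is only a sufficient condition. It fails for the standard field at fixed mass, and for every field made of a single spin.

We determine here exactly when the result of \cite{npt} holds. Theorem 1 gives a necessary and sufficient condition, with no regularity assumption on the propagator: the spins $l=O(\sqrt N)$ and $l=N-O(1)$ must be negligible. For the standard field with $\mu$ bounded away from zero, the semicircle holds precisely when $\mu\ge N^{1/2-o(1)}$. The conclusion of \cite{npt} must therefore be corrected at fixed mass, and also for the traceless massless field. In these cases Theorem 2 shows that the eigenvalues of $\sqrt{N/\ln N}\,M$ have the limiting density
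\begin{equation}
\rho_*(x)=\frac{1}{\sqrt{2\pi}}\;
\frac{e^{x^2/2}}{\frac{\pi}{2}+\left(\int_0^x e^{u^2/2}\,du\right)^2}.
\label{star}
\end{equation}
Theorem 3 lists the limits of the averaged ordered correlators for all power law propagators. Theorem 4 locates the largest eigenvalue at fixed mass.

The density (\ref{star}) itself is known. It is the Askey--Wimp--Kerov law with parameter $c=1$ \cite{awk} and, up to scale, Wegner's density of states for the lowest Landau level in a white noise potential \cite{wegner}. Allez, Bouchaud and Guionnet \cite{abg} obtained the Askey--Wimp--Kerov family by alternating free and commuting increments. We shall find that the modes of the free field produce such an alternation by themselves.

\section{Ensembles and the range of planarity}

\subsection{The ensembles and their diagrams}

Let $L_i$ generate the representation of spin $j=(N-1)/2$, with $N\ge2$, and put $\tr=\Tr/N$. The Laplacian $\sum_i[L_i,[L_i,\,\cdot\,]]$ has eigenvalues $\lambda_l=l(l+1)$. We choose hermitian eigenvectors $T^{(l)}_A$, $A=1,\dots,2l+1$, orthonormal with respect to $\Tr$. With independent standard real Gaussians $\xi^l_A$, set
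\begin{equation}
\Xi_l=\sqrt{\frac{N}{2l+1}}\,\sum_A\xi^l_A\,T^{(l)}_A .
\end{equation}
Schur's lemma gives $\la\Xi_l^2\ra=\mathbf 1$. The field and its generalized Laplacian are
\begin{equation}
M=\sum_{l,A}\sqrt{G(l)}\,\xi^l_A T^{(l)}_A,\qquad
B=\sum_{l,A}K(l)\sqrt{G(l)}\,\xi^l_A T^{(l)}_A .
\end{equation}
Here $G\ge0$ and the real function $K$ are arbitrary and may depend on $N$. As in \cite{npt}, let $f=\la\tr M^2\ra$, $g=\la\tr B^2\ra$ and $h=\la\tr MB\ra$. We assume $f,g>0$ and define
\begin{equation}
X=\frac{M}{\sqrt f},\qquad Y=\frac{B}{\sqrt g},\qquad
\gamma_N=\frac{h}{\sqrt{fg}},\qquad W_{m,b}=\la\tr X^mY^b\ra .
\end{equation}
The shares of the two variances carried by spin $l$ are the probability distributions
\begin{equation}
p_l=\frac{(2l+1)G(l)}{Nf},\qquad p'_l=\frac{(2l+1)K(l)^2G(l)}{Ng}.
\end{equation}
Below, $C$ and $c$ are positive constants, absolute throughout section 2, and $C_k$ depends only on $k$. Limits may be taken along any sequence $N\to\infty$.

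The norms $\|Z\|_r=\la\tr|Z|^r\ra^{1/r}$ obey H\"older's inequality. We shall also use the noncommutative Khintchine inequality \cite{buch}: a centered Gaussian hermitian matrix with $\la Z^2\ra=\sigma^2\mathbf 1$ satisfies
\begin{equation}
\la\tr Z^{2k}\ra\le(2k-1)!!\,\sigma^{2k}.
\label{nck}
\end{equation}

Consider matrices $Z_u=\sum_l z_{u,l}\Xi_l$ with real coefficients and $\sum_l z_{u,l}^2\le1$. Odd words have zero mean, and for even words Wick's theorem gives
\begin{equation}
\la\tr Z_1\cdots Z_{2k}\ra=\sum_\pi\sum_{l_1,\dots,l_k}
w(\pi;l_1,\dots,l_k)\prod_{i=1}^k z_{u_i,l_i}\,z_{v_i,l_i}.
\label{wick}
\end{equation}
The diagram $\pi$ is a pairing of the $2k$ positions into chords $\{u_i,v_i\}$. Its weight $w$ is the mean normalized trace of the word in which chord $i$ carries its own independent copy of $\Xi_{l_i}$ at both ends. By (\ref{nck}) and H\"older's inequality, $|w|\le C_k$.

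Fluctuations are controlled by
\begin{equation}
\operatorname{Var}\,(\tr Z_1\cdots Z_k)\le C_k\max_{u,l}\frac{z_{u,l}^2}{2l+1}.
\label{var}
\end{equation}
Indeed, the derivative of the trace with respect to $\xi^l_A$ is
$\sum_u z_{u,l}\sqrt{N/(2l+1)}\,\tr(T^{(l)}_AV_u)$, where $V_u$ is the cyclic product of the other letters. Since $N\sum_{l,A}|\tr T^{(l)}_AV|^2=\tr|V|^2$, the Gaussian Poincar\'e inequality and (\ref{nck}) give (\ref{var}).

\subsection{A recursion rule for one crossing}

The map $\Phi_n(Z)=\la\Xi_nZ\Xi_n\ra$ commutes with rotations. It therefore acts on spin $l$ as a number,
\begin{equation}
q(l,n)=\la\tr\Xi_n\Xi'_l\,\Xi_n\Xi'_l\ra=q(n,l),
\end{equation}
where the prime denotes an independent copy. This is the weight of a single crossing. Up to normalization it is a $6j$ symbol, familiar from \cite{cms,david}, or equivalently a Racah polynomial \cite{kt}. We derive the properties that we need. First,
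\begin{equation}
\|\Xi_n\Xi'_l\pm\Xi'_l\Xi_n\|_2^2=2\pm2q(l,n),
\label{comm}
\end{equation}
so that $|q|\le1$. Next, let $\Sp$ denote the trace of a linear map on matrices. The map $Z\mapsto PZQ$ has trace $\Tr P\,\Tr Q$, and hence
\begin{equation}
\Sp\Phi_n\Phi_k=\sum_l(2l+1)\,q(l,n)\,q(l,k)=\frac{N^2}{2n+1}\,\delta_{nk}.
\label{orth}
\end{equation}
The $\Phi_k$ are thus an orthogonal basis of the $N$-dimensional space of maps commuting with rotations.

Expand $\Phi_1\Phi_n=\sum_kc_{nk}\Phi_k$. By (\ref{orth}), $(2n+1)c_{nk}$ is symmetric in $n$ and $k$. It is proportional to $\sum|\Tr L_iT^{(n)}_AT^{(k)}_{A'}|^2$, so it vanishes for $|n-k|>1$. Acting on $\mathbf 1$ gives $\sum_kc_{nk}=1$. Also, expanding the Laplacian gives $q(l,1)=1-2\lambda_l/(N^2-1)$.

Now fix $l$ and abbreviate
\[
\lambda=\lambda_l,\qquad R=R_l=N^2-1-\lambda_l,\qquad q_n=q(l,n),
\]
\[
d_n=q_n-q_{n-1},\qquad e_n=q_n+q_{n-1}.
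\]
The properties of $c_{nk}$ imply
\begin{equation}
a_{n+1}d_{n+1}-a_nd_n=-2\lambda\,(2n+1)\,q_n ,
\label{rec1}
\end{equation}
with coefficients independent of $l$ and $a_0=a_N=0$. Summing (\ref{rec1}) for $l=1$, where $q_n$ is known, gives $a_n=n(N^2-n^2)$. Since $a_n+a_{n+1}=(2n+1)(N^2-1-\lambda_n)$, an equivalent form is
\begin{equation}
a_{n+1}e_{n+1}+a_ne_n=2(R-\lambda_n)(2n+1)\,q_n .
\label{rec2}
\end{equation}
Iterating these relations and using $|q|\le1$, we find
\begin{equation}
|d_n|\le\frac{2\lambda n}{N^2-n^2},\qquad
|e_n|\le\frac{2Rn}{N^2-n^2},
\label{de}
\end{equation}
where the second bound requires $\lambda_{n-1}\le R$.

The quantity that governs crossings turns out to be
\begin{equation}
\omega_l=\frac{\min(\lambda_l,R_l)}{N}.
\end{equation}
Because $N-l-1\le R_l/N\le2(N-l)$, it is large exactly when $l\gg\sqrt N$ and $N-l\gg1$.

\begin{lemma}
For all spins, $1-q(l,n)\le2\lambda_l\lambda_n/N^2$. For $l,n\ge1$,
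\begin{equation}
|q(l,n)|\le C(\omega_l\omega_n)^{-1/12},\qquad
\Sp\Phi_l^{16}\le CN/\omega_l .
\label{qbound}
\end{equation}
\end{lemma}

\begin{proof}
For the two bounds on $q$ we may take $1\le n\le l$. From (\ref{de}), $1-q_n\le\lambda\lambda_n/(N^2-n^2)$. If $\lambda\lambda_n\le N^2$, then $n^2\le N\le N^2/2$ and the first claim follows. Otherwise it is trivial.

For the decay of $q$, put $s=\sqrt{\omega_l/N}$. Then $N^2s^2=\min(\lambda,R)\le N^2/2$ and $\lambda R\ge N^4s^2/4$.

\emph{Step 1: the oscillatory region.} We show that
\begin{equation}
q_n^2\le\frac{C}{ns}\,\frac{R}{R-\lambda_n}
\qquad\text{for }1\le n\le l,\ \lambda_n<R.
\label{osc}
\end{equation}
We use a monotone quadratic form, in the manner of Sonin and of Dombrowski and Fricke \cite{df}. In terms of $u_k=\sqrt{2k+1}\,q_k$, the recursion reads $J_{k+1}u_{k+1}+J_ku_{k-1}=\beta_ku_k$, with
\[
J_k=\frac{N^2-k^2}{2}\Big(1-\frac1{4k^2}\Big)^{-1/2},\qquad
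\beta_k=R-\lambda-\lambda_k .
\]
Define
\[
E_k=J_k^2u_{k-1}^2-J_k\beta_ku_ku_{k-1}+(J_k^2-kJ_k)u_k^2 .
\]
By the recursion, the first two terms sum to $J_{k+1}^2u_{k+1}^2-J_{k+1}\beta_ku_ku_{k+1}$. As $\beta_k-\beta_{k+1}=2(k+1)$, this gives
\[
E_k-E_{k+1}=(k+1)J_{k+1}(u_{k+1}-u_k)^2
+\big[J_k^2-J_{k+1}^2-kJ_k-(k+1)J_{k+1}\big]u_k^2 .
\]
The bracket is nonnegative because $J_k-J_{k+1}\ge k+\frac12$. So $E_k$ is nonincreasing.

To bound $E_n$ from below, complete the square and use $2J_n-n\ge N^2-\lambda_n>0$ and $n^2\le\lambda$:
\begin{align*}
4E_n&\ge\big[(N^2-\lambda_n)^2-n^2-\beta_n^2\big]u_n^2\\
&=\big[(2\lambda+1)(2R-2\lambda_n+1)-n^2\big]u_n^2
\;\ge\;4\lambda(R-\lambda_n)u_n^2 .
\end{align*}

For an upper bound we may assume $ns>1$, since (\ref{osc}) is otherwise trivial. Take $k=\lceil1/s\rceil$. Then $k\le n$, $k\le2/s$ and $\lambda_k\le N^2s^2$. Let $\epsilon=1$ if $\lambda\le R$, and $\epsilon=-1$ otherwise. By (\ref{de}), $|q_k-\epsilon q_{k-1}|\le8s$, so $|u_k-\epsilon u_{k-1}|\le C\sqrt s$. Both $2J_k$ and $\epsilon\beta_k$ differ from $N^2$ by at most $CN^2s^2$, and $|u_ku_{k-1}|\le C/s$. Therefore
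\[
E_k\le J_k^2(u_k-\epsilon u_{k-1})^2+J_k(2\epsilon J_k-\beta_k)u_ku_{k-1}\le CN^4s .
\]
The inequality $E_n\le E_k$ now gives (\ref{osc}).

Since $\sqrt{\omega_l\omega_n}\le2ns$ and $|q|\le1$, this proves the first bound in (\ref{qbound}) when $\lambda_n\le R/2$.

\emph{Step 2: beyond the turning point.} From now on $\lambda\ge\lambda_n>R/2$. This implies $R<2N^2/3$, $s^2\ge R/(2N^2)$ and $2l+1\ge N$. By (\ref{orth}) and the symmetry of $q$,
\begin{equation}
\sum_k(2k+1)q_k^2\le N .
\label{l2}
\end{equation}
As $\omega_l\omega_n\le2\lambda_n^2/N^2$, it suffices to prove $q_n^2\le C(N/\lambda_n)^{1/3}$.

Multiply (\ref{rec2}) at index $k$ by $q_k$ and sum over $k\ge m\ge1$:
\begin{equation}
a_me_mq_m+\sum_{k>m}a_ke_k^2=2\sum_{k\ge m}(R-\lambda_k)(2k+1)q_k^2 .
\label{energy}
\end{equation}
If $\lambda_m\ge R$, this forces $e_mq_m\le0$ and hence $|q_m|\le|q_{m-1}|$. Thus $|q_k|$ is nonincreasing from the last index with $\lambda_k\le R$ onwards. With (\ref{l2}) we get
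\begin{equation}
q_n^2\le\frac{N}{\lambda_n-R}\qquad\text{for }\lambda_n>R .
\label{forb}
\end{equation}
This settles the case $\lambda_n\ge2R$.

\emph{Step 3: near the turning point.} Let $R/2<\lambda_n<2R$ and $\Omega=R/N$. We need $q_n^2\le C\Omega^{-1/3}$, so we may assume that $\Omega$, and with it $N\ge\Omega$, is large. Put $\delta=\Omega^{-2/3}$, and let $m_0$ be the largest integer with $\lambda_{m_0}\le(1-\delta)R$. Both $n$ and $m_0$ are comparable to $\sqrt R$. At the index $\min(n,m_0)$, the bound (\ref{osc}) gives $q^2\le C/(\Omega\delta)=C\Omega^{-1/3}$.

It remains to treat $n>m_0$. Let $m$ be the first maximizer of $|q_k|$ over $k\ge m_0$. If $m=m_0$ we are done. Otherwise $|q_m|>|q_{m-1}|$, so $e_mq_m>0$. By Step 2, $m\le\sqrt R<0.82N$. Equations (\ref{l2}) and (\ref{energy}) give
\[
\sum_{k>m}a_ke_k^2\le2\delta RN .
\]
By (\ref{l2}) there is an $m'\in[0.85N,0.9N]$ with $q_{m'}^2\le C/N$. For $m<k\le m'$ we have $a_k\ge ckN^2$ and $k^2\ge cR$. Using (\ref{l2}) once more, $\sum_{m<k\le m'}d_k^2/a_k\le C/(NR)$. The Cauchy--Schwarz inequality then yields
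\[
q_n^2\le q_m^2=q_{m'}^2-\sum_{m<k\le m'}d_ke_k\le\frac CN+C\sqrt\delta\le C\Omega^{-1/3}.
\]

\emph{Step 4: the trace.} The spins up to $n$ span $(n+1)^2\le1+2\lambda_n$ dimensions. The spins from $n$ upwards span $N^2-n^2\le1+2R_n$ dimensions. Hence the spins with $\omega_n\le x$ span at most $2+4Nx$ dimensions. Grouping the spins dyadically according to $\omega_l\omega_n$, and using $\omega_l\le N$, we obtain
\[
\Sp\Phi_l^{16}=\sum_n(2n+1)q(l,n)^{16}
\le C\sum_{i\ge0}2^{-4i/3}\Big(2+\frac{4N2^i}{\omega_l}\Big)\le\frac{CN}{\omega_l}.
\qedhere
\]
\end{proof}

\subsection{Diagrams with many crossings}

The weight of a general diagram is not a product of single crossings. The following two estimates take the place of such a factorization. We have not optimized the exponent in the second.

\begin{lemma}
For a diagram with $k$ chords:
\begin{enumerate}
\item[(a)] $|w-1|\le C_k\max\sqrt{\lambda_l\lambda_n}/N$, the maximum being over the spins $l,n$ of pairs of crossing chords. A planar diagram has $w=1$.
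\item[(b)] If two chords of spins $l,n\ge1$ cross, then $|w|\le C_k(\omega_l\omega_n)^{-1/640}$, whatever the other spins are.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Choose a chord whose ends are closest together in the word. Every letter between them belongs to a chord that crosses it. Move one end through these letters. By (\ref{nck}), (\ref{comm}) and Lemma 1, each transposition changes $w$ by at most $C_k\sqrt{\lambda_l\lambda_n}/N$. Once the ends are adjacent, $\la\Xi^2\ra=\mathbf 1$ removes the chord. Induction on $k$ completes the argument.

(b) Call a map $\Phi(Z)=\sum_iP_iZP_i$ a channel if the $P_i$ are hermitian and $\sum_iP_i^2=\mathbf 1$. A channel is self-adjoint for the trace inner product. Each $\Phi_l$ is a channel. So is the square of any channel, as one sees from the matrices $\frac12\{P_i,P_{i'}\}$ and $\frac1{2\mathrm i}[P_i,P_{i'}]$.

For a second channel $\Psi(Z)=\sum_rQ_rZQ_r$, define
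\[
\kappa(\Phi,\Psi)=\sup\Big|\sum_{i,r}\tr(P_iU_1Q_rU_2P_iU_3Q_rU_4)\Big| ,
\]
where $U_1,\dots,U_4$ range over matrices of operator norm at most one. This is a tracial version of Tropp's alignment parameter \cite{tropp}. It is symmetric in $\Phi$ and $\Psi$ by cyclicity. We claim that
\begin{equation}
\kappa(\Phi,\Psi)\le\frac1N\sqrt{\Sp\Phi^2\,\Sp\Psi^2},\qquad
\kappa(\Phi,\Psi)^2\le\kappa(\Phi^2,\Psi).
\label{kappa}
\end{equation}

The first bound is a variant of the crossing estimate in \cite{bbvh}. The sum defining $\kappa$ is $1/N$ times a full contraction of the tensors $\sum_iP_iU_1\otimes P_iU_3$ and $\sum_rQ_rU_2\otimes Q_rU_4$. The squared Hilbert--Schmidt norm of the former is at most $\sum_{i,i'}(\Tr P_iP_{i'})^2=\Sp\Phi^2$, and similarly for the latter. Cauchy--Schwarz gives the bound.

For the second, write the sum as $\sum_r\tr\big(\Phi(U_1Q_rU_2)\,U_3Q_rU_4\big)$. Since $\sum_r\tr|U_3Q_rU_4|^2\le1$, its squared modulus is at most
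\[
\sum_r\tr|\Phi(U_1Q_rU_2)|^2
=\sum_r\tr\big(\Phi^2(U_1Q_rU_2)\,U_2^\dagger Q_rU_1^\dagger\big)\le\kappa(\Phi^2,\Psi).
\]

For single spins the first bound alone is never smaller than $1/2$. We therefore square each channel three times before applying it. Lemma 1 gives
\[
\kappa(\Phi_l,\Phi_n)^{64}\le\kappa(\Phi_l^8,\Phi_n^8)
\le\frac1N\sqrt{\Sp\Phi_l^{16}\,\Sp\Phi_n^{16}}\le C(\omega_l\omega_n)^{-1/2}.
\]

Finally, write $w=\la\tr\Xi_lV_1\Xi'_nV_2\Xi_lV_3\Xi'_nV_4\ra$, where the $V_i$ are words in the other chords. Replace each $V_i$ by $V_i\,1(|V_i|\le\tau)$. The discarded part has $8$-norm at most $\|V_i\|_{16}^2/\tau$, so by H\"older's inequality $w$ changes by at most $C_k/\tau$. Conditioning on the $V_i$, which are independent of $\Xi_l$ and $\Xi_n'$, we obtain
\[
|w|\le\tau^4\kappa(\Phi_l,\Phi_n)+C_k/\tau .
\]
The choice $\tau=(\omega_l\omega_n)^{1/640}$ proves (b).
\end{proof}

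\subsection{The criterion for the Wigner distribution}

The planar value of a word in $X$ and $Y$ is the sum over its noncrossing pairings, with weight $1$ for an $XX$ or $YY$ chord and $\gamma$ for an $XY$ chord. It is shown in \cite{npt} that the planar values of $X^mY^b$ are the moments of
\begin{equation}
\rho_\gamma(x,y)=\frac{(1-\gamma^2)\,\rho_W(x)\,\rho_W(y)}
{(1-\gamma^2)^2-\gamma(1+\gamma^2)xy+\gamma^2(x^2+y^2)} .
\label{cw}
\end{equation}
We have rescaled to unit variance, so that $\rho_W(x)=\frac1{2\pi}\sqrt{4-x^2}$ on $[-2,2]$. For $\gamma=\pm1$, the formula is read as $\rho_W(x)\delta(y\mp x)$.

\begin{theorem}
Let $G\ge0$ and $K$ be arbitrary, with $f,g>0$ and $\gamma_N\to\gamma$. The following are equivalent.
\begin{enumerate}
\item[(i)] For every fixed $D>0$,
\begin{equation}
\sum_{l\le D\sqrt N}p_l+\sum_{l\ge N-D}p_l\longrightarrow0,
\label{crit}
\end{equation}
and the same holds for $p'$.
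\item[(ii)] The normalized trace of every word in $X$ and $Y$ converges in $L^2$ to its planar value.
\item[(iii)] The $W_{m,b}$ converge to the moments of $\rho_\gamma$.
\item[(iv)] The mean eigenvalue distributions of $X$ and $Y$ converge weakly to $\rho_W$.
\end{enumerate}
If (\ref{crit}) fails for $p$, then along a subsequence the mean eigenvalue distribution of $X$ converges to a law with unbounded support.
\end{theorem}

Taking $K=1$ shows that (\ref{crit}) is the exact condition for the semicircle law of $X$ alone.

\begin{proof}
Assume (i). In (\ref{wick}) the factor attached to a chord of spin $l$ is at most $p_l+p'_l$ in modulus. By (i), spins with $\omega_l$ below any fixed bound have vanishing total weight. Lemma 2(b) therefore removes every nonplanar diagram, while planar diagrams have $w=1$. The variance tends to zero by (\ref{var}). This proves (ii). Clearly (ii) implies (iii), and (iii) implies (iv) by the method of moments.

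It remains to prove the last assertion, which applies equally to $Y$ and so shows that (iv) implies (i). Let $\psi_m$ be the unit eigenvector of $L_3$ with eigenvalue $j-m$, and put $\sigma_m^2=\la|\psi_m^\dagger X\psi_0|^2\ra$. By Schur's lemma $\la X^{2k}\ra$ is a multiple of the identity. Jensen's inequality gives
\begin{equation}
\la\tr X^{2k}\ra=\la\psi_0^\dagger X^{2k}\psi_0\ra
\ge\la|\psi_m^\dagger X\psi_0|^{2k}\ra\ge(2k-1)!!\,(\sigma_m^2/2)^k .
\label{lower}
\end{equation}
In the last step we used that the real or the imaginary part of the matrix element has variance at least $\sigma_m^2/2$.

By the Wigner--Eckart theorem, $\la|\psi_m^\dagger\Xi_l\psi_0|^2\ra$ is the square of the Clebsch--Gordan coefficient $C^{\,j,\,j-m}_{j,j;\;l,-m}$. For $m=0$ and $m=l$ its values are \cite{vmk}, respectively,
\begin{equation}
\eta_l=\prod_{i=1}^l\frac{N-i}{N+i},\qquad\qquad
\prod_{i=1}^{N-l}\frac{l+i}{2l+i}\ \ge\ 2^{-(N-l)} .
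\label{cg}
\end{equation}
Suppose that (\ref{crit}) fails. Along a subsequence, one of two things happens.
\begin{itemize}
\item The spins $l\le D\sqrt N$ have weight bounded below. For them $\eta_l\ge e^{-D^2}-o(1)$, so $\sigma_0$ is bounded below.
\item A single spin $l\ge N-D$ has weight bounded below. Then $\sigma_l$ is bounded below.
\end{itemize}
By (\ref{nck}), the mean distributions converge along a further subsequence, together with all their moments. By (\ref{lower}), the limiting moments grow faster than any exponential. The limit thus has unbounded support.
\end{proof}

In particular, a single multiplet $\Xi_l$, which contains only $2l+1$ random variables, is asymptotically semicircular exactly when $l/\sqrt N\to\infty$ and $N-l\to\infty$. The second condition is invisible in the fourth moment. For $l=N-1$, (\ref{forb}) gives $\la\tr\Xi_l^4\ra=2+q(l,l)\to2$, the Wigner value, although the semicircle law fails.

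\section{The Laplacian case}

\subsection{A recursion rule for the moments}

We now take
\begin{equation}
G(l)=\frac1{\mu^2+\lambda_l},\qquad K(l)=\lambda_l,\qquad
\inf_N\mu>0,\qquad\frac{\ln\mu}{\ln N}\to\nu\in[0,\tfrac12].
\label{lap}
\end{equation}
We also allow $\mu=0$ with the mode $l=0$ removed, and count this case as $\nu=0$. Comparison with an integral gives, uniformly in $1\le L<N$,
\begin{equation}
\sum_{l\le L}(2l+1)G(l)=\ln(1+L^2/\mu^2)+O(1).
\label{logsum}
\end{equation}
For $\mu=0$ the right side is $2\ln L+O(1)$. We therefore study
\[
\hat M=\sqrt{\frac N{\ln N}}\,M=\sum_lz_l\,\Xi_l,\qquad z_l^2=\frac{(2l+1)G(l)}{\ln N}.
\]
In the variable $t=\ln(l+1)/\ln N$, the weights $z_l^2$ converge weakly to the measure $2\,dt$ on $[\nu,1]$. In particular, the spins $l=0$ and $l>N/2$ are negligible. For two of the remaining spins, $\omega_l\omega_n=\lambda_l\lambda_n/N^2$ is comparable to $N^{2(t+t'-1)}$.

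The two parts of Lemma 2 are now complementary. Fix $\varepsilon>0$. If every crossing pair has $t+t'\le1-\varepsilon$, then $w\to1$ uniformly. If some crossing pair has $t+t'\ge1+\varepsilon$, then $w\to0$ uniformly. The remaining configurations have limiting measure $O(\varepsilon)$, and $|w|\le C_k$ on them. Hence
\begin{equation}
\lim\,\la\tr\hat M^{2k}\ra=2^k\sum_\pi\operatorname{vol}
\big\{t\in[\nu,1]^k:\ t_i+t_{i'}<1\text{ if chords }i,i'\text{ cross}\big\}.
\label{vol}
\end{equation}
Moment formulas of this type occur in central limit theorems for mixtures of classical and free independence \cite{coy}. Here the pattern of commutation is given by the threshold $t+t'=1$.

Let $\nu=0$, and call the limiting moments $W_n$, with $W_0=1$ and odd moments zero. In each diagram single out the chord with the largest value of $r=|2t-1|$. The other $k-1$ chords lie in an interval of length $r$ centered at $1/2$. The constraints are invariant under dilation about $1/2$, so these chords contribute a factor $r^{k-1}$. On either side of $1/2$ we have $2\,|dt|=dr$, and the integral over $r$ gives $1/k$. There are two cases.
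\begin{enumerate}
\item If $t=(1-r)/2$, the chord may cross all the others. Its ends can be placed anywhere, which gives $\binom{2k}2W_{2k-2}$.
\item If $t=(1+r)/2$, it may cross none. There are $2k-1-i$ ways for it to enclose $i$ letters, which gives
\[
\sum_{i=0}^{2k-2}(2k-1-i)\,W_iW_{2k-2-i}=k\sum_{i=0}^{2k-2}W_iW_{2k-2-i}.
\]
\end{enumerate}
Adding the two cases and dividing by $k$, we arrive at
\begin{equation}
W_{n+2}=(n+1)\,W_n+\sum_{i=0}^nW_iW_{n-i}.
\label{mom}
\end{equation}
The right side is the sum of the Gaussian recursion and the planar one. The even moments are $1,2,10,74,706,\dots$, whereas a semicircle of the same variance has $1,2,8,40,224,\dots$.

\subsection{The limiting distribution}

Let $F(z)=\int(z-x)^{-1}\rho_G(x)\,dx$ for $\operatorname{Im}z>0$, where $\rho_G$ is the standard Gaussian density. Integration by parts gives $F'=1-zF$.

We use a standard fact from the moment problem \cite{akh}. If $F$ is the Cauchy transform of a law with mean zero, variance one and all moments, then $H(z)=z-1/F(z)$ is the Cauchy transform of a probability law with all moments. These moments are the coefficients in the asymptotic expansion of $H$ at infinity.

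In our case
\[
zH-1=H^2-H' .
\]
Comparing coefficients gives exactly (\ref{mom}) and a vanishing first moment. So the law belonging to $H$ has moments $W_n$. They determine it, since $W_{2k}\le2^k(2k-1)!!$. On the real axis
\[
F(x+\mathrm i0)=e^{-x^2/2}\Big(\int_0^xe^{u^2/2}du-\mathrm i\sqrt{\pi/2}\Big)
\]
is continuous and never zero. Stieltjes inversion therefore gives the density $\pi^{-1}\operatorname{Im}(1/F)$, which is (\ref{star}). Its tails behave as $x^2\rho_G(x)$.

We next allow $\nu>0$ and include the matrix $Y$. There are four kinds of chords.
\begin{itemize}
\item The $\hat M\hat M$ chords with $t\in[\nu,1-\nu]$ produce among themselves the moments $(1-2\nu)^kW_{2k}$, by dilation about $1/2$.
\item The $\hat M\hat M$ chords with $t>1-\nu$ have total weight $2\nu$. They cross no $\hat M\hat M$ chord in the limit.
\item For a $YY$ chord, $l/N$ has the limiting density $4x^3$ on $[0,1]$, so $\omega_l/N$ stays away from zero in probability. For $\hat M\hat M$ and $YY$ chords alike, $N\omega_n\to\infty$ in measure. By Lemma 2(b), a $YY$ chord crosses none of these in the limit.
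\item The $\hat MY$ chords have nonnegative weights with total $O(\gamma_N)$. Since $h\sim N$, $g\sim N^3/2$ and $f\sim2(1-\nu)\ln N/N$, this tends to zero.
\end{itemize}
Chords of the second and third kinds thus form a noncrossing pairing. Each region that they cut out contributes a moment of the first kind. This is the rule for mixed moments with freely independent semicircular variables \cite{free}. By (\ref{var}), the variances of all traces tend to zero. We have proved the following.

\begin{theorem}
Assume (\ref{lap}), or $\mu=\nu=0$ with the trace mode removed. Let $x_*,s_1,s_2$ be freely independent, with laws $\rho_*,\rho_W,\rho_W$. The normalized trace of every word in $\hat M$ and $Y$ converges in $L^2$ to the corresponding moment of
\[
\sqrt{1-2\nu}\;x_*+\sqrt{2\nu}\;s_1\qquad\text{and}\qquad s_2 .
\]
In particular, at fixed mass the eigenvalue distribution of $\hat M$ converges weakly in probability to the density (\ref{star}).
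\end{theorem}

\subsection{Other masses and other scalings}

For the standard propagator with $\inf_N\mu>0$, the matrix $X$ obeys the semicircle law if and only if
\begin{equation}
\liminf_{N\to\infty}\frac{\ln\mu}{\ln N}\ge\frac12 .
\label{thr}
\end{equation}
To check this, pass to a subsequence on which the ratio tends to $\nu\in[0,\infty]$. If $\nu<1/2$, then by (\ref{logsum}) the spins $l\le\sqrt N$ have limiting weight $(1-2\nu)/(2-2\nu)$, and (\ref{crit}) fails. If $\nu=1/2$, Theorem 2 applies. If $\nu>1/2$, note that $G\le\mu^{-2}$ everywhere and $G\ge\mu^{-2}/2$ for $l+1\le\min(\mu,N)$. The first sum in (\ref{crit}) is then $O(N/\min(\mu,N)^2)$, which tends to zero. The second sum tends to zero because $p_l\le2/(l+1)$ for any nonincreasing $G$.

We can also complete the discussion of power laws in \cite{npt}. Write $\bar\rho_*(x)=\sqrt2\,\rho_*(\sqrt2x)$ for the version of (\ref{star}) with unit variance.

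\begin{theorem}
Let $K(l)=\lambda_l$, and let $G(l)>0$ be independent of $N$ and asymptotic to a positive multiple of $l^\alpha$. Then the averages $W_{m,b}$ converge to the moments of the following distributions.
\begin{center}
\begin{tabular}{cl}
$\alpha>-2$ & $\rho_\gamma(x,y)$ with $\gamma=\sqrt{(\alpha+2)(\alpha+6)}/(\alpha+4)$\\[2pt]
$\alpha=-2$ & $\bar\rho_*(x)\,\rho_W(y)$\\[2pt]
$-6<\alpha<-2$ & $\rho_G(x)\,\rho_W(y)$\\[2pt]
$\alpha=-6$ & $\rho_G(x)\,\bar\rho_*(y)$\\[2pt]
$\alpha<-6$ & the standard bivariate Gaussian with correlation $\lim\gamma_N$
\end{tabular}
\end{center}
\end{theorem}

\begin{proof}
Up to normalization, $p_l\sim l^{\alpha+1}$ and $p'_l\sim l^{\alpha+5}$. Consider either one. If its exponent exceeds $-1$, then $l/N$ has a limiting density, and Theorem 1 gives the semicircle. If the exponent equals $-1$, then $t$ becomes uniform on $[0,1]$. This is all that was used to derive (\ref{vol}), so the limit is $\bar\rho_*$. If the exponent is below $-1$, the spin distributions are tight. Lemma 2(a) then gives every diagram the limiting weight one, and the limit is Gaussian.

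The same arguments apply jointly to $X$ and $Y$ in the first and last rows. The value of $\gamma$ in the first row, found in \cite{npt}, follows by replacing sums with integrals.

For $-6\le\alpha\le-2$ the distributions $p$ and $p'$ concentrate on disjoint sets of spins, so $\gamma_N=\sum_l\sqrt{p_lp'_l}\to0$. Diagrams with a mixed chord therefore vanish. The others sum to $\la\tr X^m\tilde Y^b\ra$, where $\tilde Y$ is an independent copy of $Y$. By Schur's lemma this equals $W_{m,0}W_{0,b}$.
\end{proof}

\subsection{The largest eigenvalue}

The planar calculation places the edge of the spectrum of $M$ at $\sqrt{8\ln N/N}$. The true edge is larger by a factor of order $\sqrt{\ln N}$. We write $x_{\max}$ for the largest eigenvalue.

\begin{theorem}
For the standard propagator with fixed $\mu>0$, or with $\mu=0$ and the trace mode removed, $\sqrt N\,x_{\max}(M)/\ln N\to\sqrt2$ in probability.
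\end{theorem}

\begin{proof}
Constants may now depend on $\mu$. Put $Z=\sqrt NM$. Then $x_{\max}(Z)$ is the supremum of the Gaussian variables $\psi^\dagger Z\psi$ over unit vectors. Each of these has variance at most $Nf=O(\ln N)$, and by the Poincar\'e inequality so does the supremum. It therefore suffices to find the mean.

\emph{Upper bound.} Split $Z=Z_<+Z_>$ at the spin $N^{1/2+\varepsilon}$. We have $\la Z_<^2\ra=\sigma^2\mathbf 1$ with $\sigma^2=(1+2\varepsilon)\ln N+O(1)$. By (\ref{nck}), $\la\Tr e^{\theta Z_<}\ra\le Ne^{\theta^2\sigma^2/2}$. Jensen's inequality and optimization in $\theta$ give $\la x_{\max}(Z_<)\ra\le\sigma\sqrt{2\ln N}$.

For $Z_>$ we use Theorem 1.2 and equation (1.10) of \cite{bbvh}. They state that a centered Gaussian hermitian matrix $V$ has mean operator norm at most
\[
2\sigma_V+C(v\sigma_V)^{1/2}(\ln N)^{3/4},
\]
where $\sigma_V^2$ is the norm of $\la V^2\ra$ and $v^2$ is the norm of the covariance matrix of the entries. For $V=Z_>$ we have $\sigma_V^2=O(\ln N)$ and $v^2\le N^{-2\varepsilon}$. So $Z_>$ contributes only $O(\sqrt{\ln N})$. Letting $\varepsilon\to0$ gives the upper bound.

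\emph{Lower bound.} Let $\varphi(\mathbf n)$ be the expectation value of $Z$ in the highest weight state along the unit vector $\mathbf n$. Then $x_{\max}(Z)\ge\max\varphi$. The spin $l$ part of $\varphi$ is an isotropic spherical harmonic of degree $l$. By (\ref{cg}), the covariance of $\varphi$ at angular distance $\theta$ is
\[
\sum_l(2l+1)G(l)\,\eta_l\,P_l(\cos\theta).
\]
Since $1-\lambda_l/N\le\eta_l\le e^{-\lambda_l/(2N)}$, the variance is $\ln N+O(1)$. Bernstein's inequality $|P_l(\cos\theta)|\le(l\sin\theta)^{-1/2}$, used for $l>1/\theta$, bounds the covariance by $2\ln(1/\theta)+O(1)$ for $0<\theta\le1$.

We compare $\varphi$ with a branching random walk, as is done for the lattice free field \cite{gff}. Fix an integer $D\ge3$ and let $r=\lfloor\ln N/(2\ln D)\rfloor$. Take the points of the unit square whose two coordinates have $r$ digits in base $D$, none equal to $D-1$. There are at most $N$ of them. Place them on the sphere by a fixed bi-Lipschitz map into a cap of diameter one. Two points whose digits first differ in place $i$ are at distance at least $cD^{-i-1}$, so
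\[
\la(\varphi(\mathbf n)-\varphi(\mathbf n'))^2\ra\ge4(r-i+1)\ln D-C_D .
\]
Without $C_D$, the right side is the mean square difference for a Gaussian branching walk of depth $r$, with $(D-1)^2$ branches at each vertex and steps of variance $2\ln D$. We remove $C_D$ by adding to $\varphi$ an independent Gaussian of variance $C_D/2$ at each point. This changes the mean maximum by $O(\sqrt{\ln N})$.

By the Sudakov--Fernique inequality, the resulting mean maximum is at least that of the walk. Following the largest step at each vertex shows that the latter is at least $r\chi_D\sqrt{2\ln D}$, where $\chi_D$ is the mean maximum of $(D-1)^2$ independent standard Gaussians. Hence
\[
\liminf\frac{\la x_{\max}(Z)\ra}{\ln N}\ge\frac{\chi_D}{\sqrt{2\ln D}} .
\]
As $D\to\infty$ we have $\chi_D\sim2\sqrt{\ln D}$, so the right side tends to $\sqrt2$.
\end{proof}

\section{Conclusions and discussion}

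We have found the exact range of validity of the correlated Wigner distribution among rotation invariant Gaussian ensembles on the fuzzy sphere. Within that range the planar calculation holds for every ordering of the matrices, and the traces concentrate. By (\ref{thr}), the semicircle is correct in the scaling $\mu^2\sim N$ of \cite{stein} and in the scaling $\mu\sim N$ of \cite{tekel,poly}.

At fixed mass the picture is different. The variance of the field is spread evenly in $\ln l$, and half of it lies below the noncommutativity scale $l\sim\sqrt N$. Two modes nearly commute when $ll'\ll N$ and behave freely when $ll'\gg N$. Every nonplanar diagram of the field then keeps a positive weight, and the sum of all diagrams is the density (\ref{star}).

Several questions remain open. When a finite share of the variance sits at $l\sim\sqrt N$ or at $l=N-O(1)$, Theorem 1 excludes the semicircle, but we have not computed the limit. We have also not treated interactions. Finally, the inequalities (\ref{kappa}) make no use of $SU(2)$. It is natural to ask whether they lead to (\ref{star}) on fuzzy $\mathbb{CP}^n$ for the critical propagator $G(l)\sim l^{-2n}$.

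\end{document}
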